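\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Post}{Post}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\ep}{\epsilon}
\newcommand{\Tspec}{T_{\mathrm{spec}}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A single cycle test for strong periodic detectability and strong
periodic D-detectability of discrete-event systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
For discrete-event systems given as finite-state automata, possibly with
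deadlocks and unobservable cycles, Zhang proved that strong periodic
detectability (SPD) can be decided in $\NL$ and strong periodic
D-detectability (SPDD) in $\PSPACE$. We give one short proof of both bounds,
in the same generality. It uses a graph that records the true state together
with a subset of the state estimate, and that advances on every event,
observable or not. Each property fails exactly when its graph has a cycle, and
for SPD, subsets of size two suffice. Deadlocks and unobservable cycles need
no separate treatment.

\medskip
\noindent{\bf Keywords} discrete-event system, state estimation, strong
periodic (D-)detectability, space complexity

\section{Introduction}

\subsection{Background}

Someone who sees only the outputs of a system knows, at each moment, a set of
states in which the system may be. This set is the \emph{state estimate}.
\emph{Strong periodic detectability} (SPD) asks that, on every infinite run,
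the estimate be a singleton again and again, with a uniform bound on the number
of outputs in between \cite{SLY}. \emph{Strong periodic D-detectability} (SPDD)
asks instead for estimates that contain no pair of states from a given list
\cite{SL}. This paper concerns the complexity of deciding these properties for
\emph{finite-state automata} (FSAs).

We write $\NL$ for nondeterministic logarithmic space and $\PSPACE$ for
deterministic polynomial space. Our proofs rely on two outside results only.
By the Immerman--Szelepcs\'enyi theorem \cite{Imm,Sze}, the complement of a
problem in $\NL$ is in $\NL$. By Savitch's theorem \cite{Sav}, a problem
solvable in nondeterministic polynomial space is in $\PSPACE$, and hence so is
its complement.

\subsection{Literature review on verification of SPD and SPDD}

\textbf{Results under Assumption~\ref{assum}.}
The early work excludes deadlocks and unobservable cycles. Shu, Lin, and Ying
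\cite{SLY} decided SPD using the \emph{observer}, whose states are the
estimates. Shu and Lin \cite{SL} achieved polynomial time using the
\emph{detector}, which splits estimates into two-element subsets. Masopust
\cite{Mas} showed that deciding SPD is $\NL$-complete. Balun and Masopust
\cite{BM} showed that deciding SPDD is $\PSPACE$-complete, and remarked in
passing that their results survive without the assumption.

\medskip
\noindent\textbf{Results for arbitrary FSAs.}
Zhang and Giua \cite{ZG} treated the non-periodic notion of strong
detectability for all FSAs by composing an automaton with itself. For SPD and
SPDD, Zhang \cite{Z21} showed that the earlier criteria can give wrong answers
when the assumption is dropped, and he proved the $\NL$ and $\PSPACE$ bounds
for all FSAs. A journal version is \cite{Z23}; statement numbers below refer to
\cite{Z21}.

Zhang's proof of the $\NL$ bound has three stages. It first divides the
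failures of SPD into two kinds, one caused by an unobservable cycle of the
system and one by a cycle of the observer (Proposition~4.3 and Theorem~4.4). It
then transfers each kind from the observer to the detector and back
(Proposition~4.5 and Theorem~4.6). Finally, it gives a search for each kind
(Theorem~4.7). His second algorithm uses an extended self-composition, and its
correctness is deduced from the detector criterion (Theorem~4.11).

\subsection{Contribution of the paper}

We give a simpler proof of the two upper bounds of \cite{Z21}, stated there as
Theorems~4.7 and~4.15. For every FSA with $n$ states we prove the following.
\begin{enumerate}
\item SPD fails if and only if a graph $G_2$ with at most $n(n-1)$ vertices has
a cycle. Hence deciding SPD is in $\NL$ (Theorems~\ref{thm:spd}
and~\ref{thm:nl}).
\item SPDD fails if and only if a graph $G_n$, defined by the same rule, has a
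cycle. Hence deciding SPDD is in $\PSPACE$ (Theorems~\ref{thm:spdd}
and~\ref{thm:pspace}).
\end{enumerate}

The saving comes from keeping the true state in each vertex and taking one edge
per \emph{event} rather than one per output. A run may stop producing outputs,
but it never stops producing events, so the two kinds of failure become one.
Also, a cycle of our graph already spells out a cycle of the system. In
contrast, turning a cycle of the observer into an infinite run takes K\"onig's
lemma or a similar argument. We can therefore go straight from the definition
to the final criterion, without the intermediate criteria of \cite{Z21} or any
transfer between structures. See Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & \cite{Z21}, detector proof & this paper\\\hline
auxiliary structures & observer and detector & $G_2$\\
kinds of failure & two & one\\
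implications between structures & four & none\\
pigeonhole arguments & four & one\\\hline
\end{tabular}
\caption{Two proofs of the $\NL$ bound for SPD of arbitrary FSAs.}
\label{tab}
\end{table}

Several ingredients are borrowed. Two-element subsets of estimates come from
the detector \cite{SL}. Tracing such subsets backwards is the idea of
\cite[Proposition~4.5]{Z21}; identity \eqref{eq:cover} below is a version of it
in which one element is pinned to the true state. Pairing a state with an
estimate is familiar from compositions of an automaton with an observer
\cite{Zunif,ZHGS}. Following several paths with a common output is the
principle of the self-composition \cite{ZG}. Guessing a cycle on the fly and
then complementing is the method of \cite{Mas,Z21}.

Section~\ref{sec:pre} fixes notation, Section~\ref{sec:main} contains the
proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

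We write $\ep$ for the empty word, $|s|$ for the length of a word $s$, and
$s'\sqsubset s$ when $s'$ is a finite prefix of $s$. Inclusion $\subset$ need
not be strict. A cycle in a directed graph has at least one edge and may be a
self-loop.

An FSA $\Scal=(X,T,X_0,\delta,\Sigma,\ell)$ consists of finite sets $X$, $T$,
and $\Sigma$ of states, events, and outputs, initial states $X_0\subset X$,
transitions $\delta\subset X\times T\times X$, and a labeling
$\ell\colon T\to\Sigma\cup\{\ep\}$, extended to words letter by letter. An
event $t$ is \emph{unobservable} if $\ell(t)=\ep$. We put $n=|X|\ge1$. Inputs
to algorithms are explicit lists, and $N$ denotes the length of the input.

We write $x\xrightarrow{s}x'$ if some path of transitions, possibly empty,
leads from $x$ to $x'$ with event sequence $s\in T^*$. The \emph{label} of that
path is $\ell(s)$. For $A\subset X$ and $\sigma\in\Sigma^*$, let
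\[
\Post(A,\sigma)=\{x'\mid x\xrightarrow{s}x'\text{ for some }x\in A
\text{ and }s\in T^*\text{ with }\ell(s)=\sigma\}.
\]
The map $A\mapsto\Post(A,\sigma)$ preserves unions, and therefore inclusions.
The \emph{estimate} after $\sigma$ is $\Mt(\sigma)=\Post(X_0,\sigma)$. The
paths with label $\sigma\tau$ are exactly the concatenations of a path with
label $\sigma$ and a path with label $\tau$, so
\begin{equation}\label{eq:concat}
\Mt(\sigma\tau)=\Post(\Mt(\sigma),\tau)\qquad(\sigma,\tau\in\Sigma^*).
\end{equation}

A \emph{run} is an infinite path
$x_0\xrightarrow{t_1}x_1\xrightarrow{t_2}\cdots$ with $x_0\in X_0$ and
$t_i\in T$. The event sequences of runs form the set $L^\omega(\Scal)$. Given a
run, we write $M_i=\Mt(\ell(t_1\dots t_i))$ for the estimate after $i\ge0$
events. Then $x_i\in M_i$, and \eqref{eq:concat} gives
\begin{equation}\label{eq:step}
M_i=\Post(M_{i-1},\ell(t_i))\qquad(i\ge1),
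\end{equation}
whether or not $t_i$ is observable.

We record the classical assumption for reference only; no proof below uses it.

\begin{assumption}\label{assum}
Every state reachable from $X_0$ has an outgoing transition, and no such state
lies on a cycle of unobservable events.
\end{assumption}

\section{Main results}\label{sec:main}

\subsection{Preliminary results}

We use the definitions of \cite{SL}, in the form adopted in \cite{Z21}.

\begin{definition}[SPD]\label{def:spd}
An FSA $\Scal$ is SPD if, for some integer $k\ge1$, whenever
$s'\sqsubset s\in L^\omega(\Scal)$ one can find $s''\in T^*$ with
$s's''\sqsubset s$ and $|\ell(s'')|<k$ for which $M=\Mt(\ell(s's''))$ satisfies
$|M|=1$.
\end{definition}

\begin{definition}[SPDD]
Let $\Tspec\subset X\times X$. An FSA $\Scal$ is SPDD with respect to $\Tspec$
if Definition~\ref{def:spd} holds with $(M\times M)\cap\Tspec=\emptyset$ in
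place of $|M|=1$.
\end{definition}

This subsection treats both properties at once. Call $A\subset X$
\emph{ambiguous} if $|A|>1$ (in the case of SPD), or if
$(A\times A)\cap\Tspec\ne\emptyset$ (in the case of SPDD). In either case a
superset of an ambiguous set is ambiguous. Estimates along a run are nonempty,
so the property says that the following holds for some $k\ge1$:
\begin{equation}\label{eq:prop}
\begin{gathered}
\text{for every run and every $p\ge0$, there is $q\ge p$ such that}\\
|\ell(t_{p+1}\dots t_q)|<k\text{ and $M_q$ is not ambiguous.}
\end{gathered}
\end{equation}

\begin{definition}[the graph $G_r$]
Let $r\ge1$. The vertices of $G_r$ are the pairs $(x,A)$ in which $A$ is an
ambiguous subset of some estimate, $|A|\le r$, and $x\in A$. There is an edge
$(x,A)\xrightarrow{t}(x',A')$ between two vertices whenever
\[
(x,t,x')\in\delta\qquad\text{and}\qquad A'\subset\Post(A,\ell(t)).
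\]
\end{definition}

\begin{proposition}\label{prop:basic}
Let $\Scal$ be any FSA.
\begin{enumerate}
\item[(a)] If $G_r$ has a cycle for some $r$, then \eqref{eq:prop} fails for
every $k$.
\item[(b)] If \eqref{eq:prop} fails for $k$, then some run has $k$ consecutive
ambiguous estimates $M_p,\dots,M_{p+k-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $(x,A)$ lie on a cycle, with $A\subset\Mt(\sigma)$. Since
$x\in\Mt(\sigma)$, there is a path $x_0\xrightarrow{t_1\dots t_p}x$ with
$x_0\in X_0$ and label $\sigma$. Going round the cycle forever gives a walk
\[
(x,A)=(x_p,A_p)\xrightarrow{t_{p+1}}(x_{p+1},A_{p+1})
\xrightarrow{t_{p+2}}\cdots,
\]
whose first components extend that path to a run. We have $A_p\subset M_p$, and
$A_{i-1}\subset M_{i-1}$ implies
$A_i\subset\Post(A_{i-1},\ell(t_i))\subset M_i$ by \eqref{eq:step}. So $M_i$ is
ambiguous for all $i\ge p$.

(b) Take a run and an index $p$ violating \eqref{eq:prop}. If $p\le q<p+k$,
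then $|\ell(t_{p+1}\dots t_q)|\le q-p<k$, so $M_q$ is ambiguous.
\end{proof}

\begin{proposition}\label{prop:search}
The existence of a cycle in $G_r$ can be verified in nondeterministic space
$O(r\log N)$.
\end{proposition}

\begin{proof}
For $a\in\Sigma\cup\{\ep\}$, an \emph{$a$-move} passes from a state $z$ to a
guessed element of $\Post(\{z\},a)$. It takes space $O(\log N)$: guess the
transitions one at a time, keeping only the current state and the part of $a$
not yet produced.

First guess a vertex. Put $r$ tokens on guessed initial states, not necessarily
distinct. In each of one or more rounds, guess $a$ and let every token make an
$a$-move. By \eqref{eq:concat}, after rounds $a_1,\dots,a_m$ the possible
positions of each token are exactly the elements of $\Mt(a_1\dots a_m)$. So the
set $A$ of occupied states ranges over the nonempty subsets of estimates with
at most $r$ elements. Check that $A$ is ambiguous, guess $x\in A$, and store a
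copy of $(x,A)$.

Then guess edges one after another, and accept on returning to the stored
vertex. To leave the current vertex $(x,A)$, guess $(x,t,x')\in\delta$ and an
ambiguous set $A'\ni x'$ with $|A'|\le r$, and reach each element of $A'$ by an
$\ell(t)$-move from some element of $A$. By \eqref{eq:concat}, $A'$ is then
again a subset of an estimate, so $(x',A')$ is a vertex. At any time only
$O(r)$ items of $O(\log N)$ bits are stored.
\end{proof}

\subsection{Verifying strong periodic detectability}

In this subsection, ambiguous means having at least two elements. The vertices
of $G_2$ have the form $(x,\{x,y\})$ with $y\ne x$, so there are at most
$n(n-1)$ of them.

\begin{theorem}\label{thm:spd}
An FSA $\Scal$ fails to be SPD if and only if $G_2$ has a cycle.
\end{theorem}

\begin{proof}
``if'': This is Proposition~\ref{prop:basic}(a).

``only if'': Let $k=n(n-1)+1$, and take the run given by
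Proposition~\ref{prop:basic}(b). For $p\le i<p+k$,
\[
V_i=\bigl\{(x_i,\{x_i,y\})\bigm| y\in M_i\setminus\{x_i\}\bigr\}
\]
is a nonempty set of vertices of $G_2$. Let $p<i<p+k$. Since $|M_{i-1}|>1$, the
set $M_{i-1}$ is the union of its two-element subsets containing $x_{i-1}$.
Thus \eqref{eq:step} becomes
\begin{equation}\label{eq:cover}
M_i=\bigcup_{z\in M_{i-1}\setminus\{x_{i-1}\}}
\Post\bigl(\{x_{i-1},z\},\ell(t_i)\bigr).
\end{equation}
Every term of this union contains $x_i$, because
$x_{i-1}\xrightarrow{t_i}x_i$. So for each $y\in M_i$, some term contains both
$x_i$ and $y$. In other words, each vertex in $V_i$ has a predecessor in
$V_{i-1}$. Following predecessors from $V_{p+k-1}$ down to $V_p$ gives a walk
with $k>n(n-1)$ vertices. Two of them coincide, so $G_2$ has a cycle.
\end{proof}

\begin{theorem}\label{thm:nl}
Deciding whether an arbitrary FSA is SPD is in $\NL$.
\end{theorem}

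\begin{proof}
By Theorem~\ref{thm:spd} and Proposition~\ref{prop:search} with $r=2$, the
complementary problem is in $\NL$. Apply the Immerman--Szelepcs\'enyi theorem.
\end{proof}

\begin{example}
Let $X=\{0,1,2\}$ and $X_0=\{0\}$, with transitions $0\to1$ and $0\to2$, both
labeled $a$. We complete this automaton in three ways; the first two give the
automata $\Scal_2$ and $\Scal_3$ of \cite{Z21}. Each time the only ambiguous
estimate is $A=\{1,2\}$, so $G_2$ has the two vertices $(1,A)$ and $(2,A)$.
\begin{enumerate}
\item[(i)] Add an unobservable loop at $2$. As $\Post(A,\ep)=A$, the vertex
$(2,A)$ has a self-loop, and SPD fails.
\item[(ii)] Add $1\to1$ and $1\to2$, both labeled $b$. As $\Post(A,b)=A$, the
vertex $(1,A)$ has a self-loop, and SPD fails.
\item[(iii)] Add a loop labeled $b$ at $1$ and a loop labeled $c$ at $2$. Now
$G_2$ has no edge, and SPD holds.
\end{enumerate}
In \cite{Z21}, cases (i) and (ii) fall under different conditions. Here the
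same test finds both.
\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:spd} produces a cycle as soon as \eqref{eq:prop}
fails for $k=n(n-1)+1$. Hence every SPD automaton with $n$ states satisfies
Definition~\ref{def:spd} with this $k$.
\end{remark}

\subsection{Verifying strong periodic D-detectability}

From now on, $A$ is ambiguous when $(A\times A)\cap\Tspec\ne\emptyset$.

\begin{theorem}\label{thm:spdd}
An FSA $\Scal$ with $n$ states fails to be SPDD with respect to $\Tspec$ if and
only if $G_n$ has a cycle.
\end{theorem}

\begin{proof}
``if'': This is Proposition~\ref{prop:basic}(a).

``only if'': Let $k$ exceed the number of vertices of $G_n$, and take the run
given by Proposition~\ref{prop:basic}(b). By \eqref{eq:step}, the pairs
$(x_i,M_i)$ with $p\le i<p+k$ form a walk in $G_n$, and this walk repeats a
vertex.
\end{proof}

\begin{theorem}\label{thm:pspace}
Given an arbitrary FSA and a set $\Tspec\subset X\times X$, deciding SPDD with
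respect to $\Tspec$ is in $\PSPACE$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:spdd} and Proposition~\ref{prop:search} with $r=n$, the
complementary problem is solvable in nondeterministic space $O(n\log N)$. Apply
Savitch's theorem.
\end{proof}

\begin{example}
For SPDD one cannot replace $G_n$ by $G_2$, because the pairs in
\eqref{eq:cover} need not be ambiguous. The following example is modeled on
\cite[Example~2]{BM}. Take the cycle $1\to2\to3\to1$ with every transition
labeled $a$ and every state initial, and let $\Tspec=\{(1,3)\}$. Every estimate
is $\{1,2,3\}$, so SPDD fails. The only ambiguous set of size at most two is
$\{1,3\}$, and $\Post(\{1,3\},a)=\{1,2\}$, so $G_2$ has no edge.
\end{example}

\section{Conclusion}\label{sec:conc}

We have reproved Zhang's $\NL$ bound for SPD and his $\PSPACE$ bound for SPDD,
both for arbitrary FSAs. Once the true state is followed event by event, each
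property is the acyclicity of one graph, and one search gives both bounds. The
two cases differ only in how much of the estimate the search remembers: two
states for SPD, and up to $n$ states for SPDD.

\end{document}
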